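\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\lgc}{\dot{\mathsf{LGC}}}
\newcommand{\tw}{\mathsf{TW}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert_\infty}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bernu}{\operatorname{Bernoulli}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\QED}{\hfill\ensuremath{\square}}

\title{Merging Identical Columns is Minimax Optimal for\\ Local Glivenko-Cantelli under Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
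We study $\ell_\infty$ estimation of the mean of a distribution on $\{0,1\}^\N$ whose coordinates may be arbitrarily dependent. For product measures, the Empirical Mean Estimator is essentially unimprovable once a symmetry keeps the learner from exploiting special structure. Under dependence this is false, and we determine what is achievable instead. First, there is a largest permutation-invariant learnable family, which we identify. Second, suppose that an oracle who knows the distribution up to a relabeling of the coordinates and a factor of $2$ in the density has risk at most $\eps$ with $n$ samples. For large $n$, the best risk that can be guaranteed from $Bn$ samples without this knowledge is, up to universal constants,
\[
\eps^{1-1/B}+\eps\log_B(1/\eps).
\]
It is attained by repeatedly merging coordinates that agree on a block of the sample.
\end{abstract}

\section{Introduction}

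The \emph{local Glivenko-Cantelli} problem of \citet{CK} concerns uniform laws of large numbers whose rate depends on the sampling distribution. Let $\mu$ be a distribution on $\{0,1\}^\N$ with mean $p=p(\mu)$, and let $X^{(1)},\dots,X^{(n)}$ be independent draws from it. The Empirical Mean Estimator (EME) $\hat p=\frac1n\sum_iX^{(i)}$ has risk
\[
\Delta_n(\mu):=\E\nrm{\hat p-p}.
\]
When $\mu=\mu(p)$ is a product measure, $\Delta_n\to0$ precisely for $p$ in
\[
\lgc:=\Big\{p\in[0,1]^\N:\ \sum_j\dot p_j^{\,n}<\infty\text{ for some }n\Big\},
\qquad \dot p_j:=\min\{p_j,1-p_j\}
\]
\citep{CK,CKW}, and \citet{BV} found the exact order of $\Delta_n$. Without independence, the model covers every countable class of events on every probability space, since the coordinates may be taken to be their indicators. \citet{BCK} studied the EME in this generality.

\citet{CKW} asked what is gained by allowing other estimators. An \emph{estimator} $\tilde p$ is a Borel map from samples to $[0,1]^\N$, its risk is $\tilde\Delta_n(\mu):=\E\nrm{\tilde p-p}$, and a family of distributions is \emph{learnable} if one estimator has $\tilde\Delta_n\to0$ on each member. For product measures, they found that little is gained. A learnable family that is closed under the reflections $p_j\mapsto1-p_j$, and whose members satisfy $\dot p_j\to0$, lies in $\lgc$, and the EME is nearly minimax there. They also exhibited learnable families outside $\lgc$, such as the constant sequences, and asked how far their hypotheses, the decay of $\dot p_j$ in particular, can be weakened.

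We take up their two questions with no assumption of independence or decay. What is the largest symmetric family that can be learned? And how small a risk can a single estimator attain at each of its members?

\paragraph{Our contributions.}
The symmetry we impose is that the names of the coordinates carry no information. We show that a largest permutation-invariant learnable family exists and describe it (Theorem~\ref{thm:largest}). Its product measures are those in $\lgc$ and those with convergent means (Corollary~\ref{cor:product}). We then bound the local minimax risk of every distribution from both sides by two explicit functionals, using a new estimator for the upper bound (Theorem~\ref{thm:local}). Our main result determines, up to universal constants, how closely any estimator can approach the local minimax risk from $B$ times as many samples (Theorem~\ref{thm:law}). The new estimator is optimal for every $B\ge2$, whereas the EME gives no guarantee of this kind for any $B$.

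\paragraph{Related work.}
Consistency of the EME under a fixed distribution was characterized by \citet{VC} and \citet{Tal}. For general estimators, \citet{DDH} proved that families with separable means are learnable and that learnability is preserved by countable unions, which settled a conjecture of \citet{CKW}. \citet{HKLM} relate uniform estimation to PAC learning over a family of distributions, and \citet{HMS} use non-empirical estimators on product domains.

The closest precursor of our method is the canonical estimator of \citet{BK}; see also \citet{LN}. It selects representatives on one part of the sample and evaluates them on the rest. Buescher and Kumar showed that it is consistent whenever some ``smooth'' estimator is, and characterized this by a sampling criterion akin to our twin gap. The positive half of Theorem~\ref{thm:largest} is their construction, applied to the tail of the sequence. In the setting of Theorem~\ref{thm:law}, the usual analysis of this single selection step gives $\eps+B^{-1/2}$. The optimal rate comes from iterating the step on the same data.

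Competing with an oracle who knows the distribution up to relabeling is a standard benchmark for discrete distributions \citep{OS,VV}. The entropy lower bound in Theorem~\ref{thm:local} is the local packing argument of \citet{Birge}; see also \citet{YB}.

\paragraph{Notation.}
Logarithms are natural unless a base is shown, $[k]=\{1,\dots,k\}$, and $c,C>0$ denote universal constants that may vary between occurrences. A permutation $\sigma$ of $\N$ acts by $(\sigma x)_j=x_{\sigma(j)}$, and $\sigma\mu$ is the image of $\mu$.

We view a sample as a matrix with one row per draw and one column per coordinate. Two coordinates are \emph{twins} on a set of rows if their columns agree there. For $A\subseteq\N$, the \emph{twin gap} is
\[
T_n(\mu;A):=\E\sup\{|p_j-p_k|:\ j,k\in A\text{ are twins on }X^{(1)},\dots,X^{(n)}\},
\]
and $T_n(\mu):=T_n(\mu;\N)$. The gap is non-increasing in $n$ and non-decreasing in $A$. Hence
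\[
\tau(\mu):=\inf_{n,d}T_n(\mu;\N\setminus[d])=\lim_{n\to\infty}T_n(\mu;\N\setminus[n]),
\]
and $\tau$ is invariant under permutations.

Let $\dot X_j=X_j$ if $p_j\le\frac12$ and $\dot X_j=1-X_j$ otherwise, and put $\dot X_0=0$. On $\{0\}\cup\N$ we use the pseudometric $\rho(j,k)=\mu(\dot X_j\ne\dot X_k)$. A set is $\delta$-separated if its pairwise distances exceed $\delta$, and $H(\delta)\in[0,\infty]$ is the supremum of the log-cardinalities of such sets. Define
\[
S_n(\mu):=\sup_{\delta>0}\min\Big\{\delta,\sqrt{\delta H(\delta)/n}\Big\}.
\]
Finally, the \emph{neighborhood} and the \emph{local minimax risk} of $\mu$ are
\[
\calN(\mu):=\{\sigma\nu:\ \sigma\text{ a permutation},\ \tfrac12\mu\le\nu\le2\mu\},
\qquad
R_n(\mu):=\inf_{\tilde p}\sup_{\nu\in\calN(\mu)}\tilde\Delta_n(\nu),
\]
where $\nu$ ranges over probability measures. The estimator in this infimum may be tailored to $\mu$, and we call it the \emph{oracle}.

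\section{Main Results}

Our first result says that a symmetric family has only one obstruction to being learned: distant coordinates that look identical but have different means.

\begin{theorem}[The largest symmetric family]\label{thm:largest}
There is an estimator with $\limsup_n\tilde\Delta_n(\mu)\le\tau(\mu)$ for every $\mu$. Conversely, for every estimator and every $\mu$ there is a permutation $\sigma$ with $\limsup_n\tilde\Delta_n(\sigma\mu)\ge\tau(\mu)/2$. Consequently, a permutation-invariant family is learnable if and only if it is contained in
\[
\tw:=\{\mu:\ \tau(\mu)=0\}.
\]
\end{theorem}

\begin{corollary}[Product measures]\label{cor:product}
We have $\mu(p)\in\tw$ if and only if $p\in\lgc$ or $p$ converges. A family of product measures that is closed under both permutations and reflections is learnable if and only if each member satisfies $p\in\lgc$ or $p_j\to\frac12$.
\end{corollary}

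\paragraph{Remark.}
The constant sequences and the sequences with $|p_j-\frac12|\le c/\sqrt j$, which \citet{CKW} showed to be learnable, are convergent. Corollary~\ref{cor:product} says that convergence is the only exploit that survives relabeling. Under reflections alone there is no largest learnable family. Indeed, the reflections of any one $p\in\{0,\frac12\}^\N$ are learnable from a single draw, but their union $\{0,\frac12,1\}^\N$ is not learnable, by Theorem~\ref{thm:largest} and Corollary~\ref{cor:product}.

\medskip
We turn to rates. The \emph{merging estimator} has integer parameters $B\ge2$ and $r\ge1$, and uses $Bn$ rows split into $B$ blocks of size $n$. Let $\pi_b(j)$ be the least twin of $j$ on block $b$, and let $\hat p^{-b}$ be the empirical mean of the rows outside block $b$. Consider the random walk in which $b_1$ is uniform on $[B]$ and $b_{t+1}$ is uniform on $[B]\setminus\{b_t\}$. For each coordinate $j$, set
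\begin{equation}\label{eq:merge}
j_0=j,\qquad j_t=\pi_{b_t}(j_{t-1}),\qquad
\tilde p_j:=\E_{\mathrm{walk}}\big[\hat p^{-b_r}_{j_r}\big].
\end{equation}
The expectation is over the walk only, so $\tilde p$ is a deterministic function of the sample. For $0<\eps\le\frac12$, write
\[
\psi(\eps,B):=\eps^{1-1/B}+\eps\log_B\frac1\eps,
\qquad
r(\eps,B):=4+\Big\lfloor4\log_B\frac1\eps+\frac2{B^2}\log^2\frac1\eps\Big\rfloor .
\]

\begin{theorem}[Local minimax risk]\label{thm:local}
The following hold for every $\mu$ and $n$.
\begin{enumerate}
\item[(a)] $\displaystyle\max\Big\{\frac{S_n(\mu)}{256},\ \sup_{\nu\in\calN(\mu)}\frac{T_n(\nu)}2\Big\}\le R_n(\mu)\le16\Delta_n(\mu)$.
\item[(b)] If $\max\{S_n(\mu),1/n\}\le\eps\le\frac12$ and $r\ge r(\eps,B)$, then the merging estimator satisfies
\[
\tilde\Delta_{Bn}(\nu)\le r\,T_n(\nu)+C\psi(\eps,B),\qquad\nu\in\calN(\mu).
\]
\end{enumerate}
\end{theorem}

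\paragraph{Remark.}
Thus $S_n$ and the twin gap determine the local minimax risk up to logarithmic factors in the risk and the sample size. For $n\ge16$, the tuning-free choice $B=\lceil\log n\rceil$, $r=r(1/n,B)$ gives, for all $\mu$ at once,
\begin{equation}\label{eq:free}
\tilde\Delta_{Bn}(\mu)\le\frac{C\log n}{\log\log n}\Big(S_n(\mu)+T_n(\mu)+\frac1n\Big)
\le\frac{C\log n}{\log\log n}\Big(R_n(\mu)+\frac1n\Big).
\end{equation}

\paragraph{Example.}
Split the coordinates into groups $i=1,2,\dots$ of sizes $\lceil\exp(2^i)\rceil$, and draw $I\ge0$ with $\P(I=i)=2^{-i-1}$. If $I\ge1$, let $X$ be the indicator of group $I$. If $I=0$, let the coordinates be independent, $\Bernu(2^{-i})$ in group $i$. The means in group $i$ equal $2^{-i}$. Almost surely, infinitely many columns equal $1$ on all rows with $I=0$, so $\Delta_n\ge\frac12$ for every $n$.

On the other hand, the groups with $2^{-i}\le\delta/2$ lie within $\delta/2$ of $0$. So $H(\delta)\le C/\delta$ and $S_n\le C/\sqrt n$. A coordinate of group $i$ has a twin in a later group only if no row has $I=i$, so $T_n\le\sum_i2^{-i}\exp(-n2^{-i-1})\le C/n$. By \eqref{eq:free}, merging converges at the parametric rate up to logarithms. The same bounds hold after reflecting any set of coordinates, because a reflected and an unreflected column differ once $I=1,2,3$ have all appeared. Hence Theorem~1 of \citet{CKW} does not extend to dependent coordinates.

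\medskip
Our main result is that the loss incurred in Theorem~\ref{thm:local}(b) is unavoidable, for every $B$. Let
\[
\Psi_n(\eps,B):=\inf_{\tilde p}\ \sup_{\mu:\,R_n(\mu)\le\eps}\ \tilde\Delta_{Bn}(\mu).
\]
This is the best risk that can be promised, from $Bn$ samples, on every distribution that its own oracle learns to accuracy $\eps$ from $n$ samples.

\begin{theorem}[Minimax bound]\label{thm:law}
There are universal constants $c,C>0$ such that for every $0<\eps\le\frac12$ and every integer $B\ge2$,
\[
c\Big(\eps^{1-1/B}+\eps\log_B\frac1\eps\Big)\ \le\ \Psi_n(\eps,B)\ \le\ C\Big(\eps^{1-1/B}+\eps\log_B\frac1\eps\Big).
\]
The upper bound holds for all $n\ge1/\eps$ and is attained by the merging estimator, with $r$ depending only on $\eps$ and $B$. The lower bound holds for all $n\ge n_0(\eps,B)$.
\end{theorem}

\paragraph{Remark.}
With twice the oracle's sample, the optimal risk is of order $\sqrt\eps$. With $\log(1/\eps)$ times its sample, it is of order $\eps\log(1/\eps)/\log\log(1/\eps)$. Matching the oracle up to a constant requires $B$ to be a power of $1/\eps$. The EME is not competitive for any $B$: the product measure with $p\equiv\eps/2$ has $R_n\le\eps$ and $\Delta_{Bn}\ge\frac34$. By Theorem~\ref{thm:local}, the same formula gives the minimax risk over the explicit class $\{\mu:S_n(\mu)\le\eps,\ T_n(\mu)\le\eps\}$.

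\paragraph{Open problems.}
We have not optimized $n_0(\eps,B)$, and the order of $\Psi_n$ for $n$ close to $1/\eps$ remains open. It would also be interesting to choose $r$ from the same $Bn$ rows so as to attain $\psi(R_n(\mu),B)$ without a bound on $R_n(\mu)$. Finally, Theorem~\ref{thm:local} leaves a logarithmic gap in the value of $R_n(\mu)$ itself.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:largest}}

Let $n\ge4$ and $m=\lfloor\sqrt n\rfloor$. For $j\le n$, output $\hat p_j$. For $j>n$, find the least $k>n$ that is a twin of $j$ on the first $m$ rows, and output the average of column $k$ over the remaining rows. The first $m$ rows determine at most $2^m$ such indices $k$. By Lemma~\ref{lem:max},
\[
\tilde\Delta_n(\mu)\le\sqrt{\frac{\log(2n)}{2n}}+\sqrt{\frac{(m+1)\log2}{2(n-m)}}+T_m(\mu;\N\setminus[m])\longrightarrow\tau(\mu).
\]

For the converse, recall that $T_i(\mu;\N\setminus[d])\ge\tau(\mu)$ for all $i$ and $d$. By monotone convergence, we can partition $\N$ into consecutive finite intervals $A_1,A_2,\dots$ with $T_i(\mu;A_i)\ge\tau(\mu)-1/i$. Let $\sigma$ permute each $A_i$ uniformly and independently. For all $i\ge n$, Lemma~\ref{lem:swap} gives
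\[
\E_\sigma\tilde\Delta_n(\sigma\mu)\ge\tfrac12T_n(\mu;A_i)\ge\tfrac12\big(\tau(\mu)-1/i\big).
\]
Letting $i\to\infty$ and applying the reverse Fatou lemma, we get $\E_\sigma\limsup_n\tilde\Delta_n(\sigma\mu)\ge\tau(\mu)/2$. Some realization of $\sigma$ is therefore as required.
\QED

\subsection{Proof of Corollary~\ref{cor:product}}

If $p$ converges, then clearly $\tau=0$. Twins have equal empirical means, so $T_n\le2\Delta_n$, and $\tau=0$ on $\lgc$ as well.

Suppose now that $p\notin\lgc$. There is an $a\in[0,1]$ such that $\sum_{j:\,p_j\in U}\dot p_j^{\,n}=\infty$ for every neighborhood $U$ of $a$ and every $n$. Otherwise, a finite subcover of $[0,1]$ would show that $p\in\lgc$. Column $j$ equals any given vector in $\{0,1\}^n$ with probability at least $\dot p_j^{\,n}$. By the second Borel--Cantelli lemma, every vector occurs infinitely often among the columns with $p_j\in U$. So every coordinate has infinitely many twins with means in $U$. If $p$ does not converge, it has a limit point $a'\ne a$, and $\tau\ge|a-a'|>0$.

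For the second claim, note that $\lgc$ is closed under reflections, and that all reflections of $p$ converge if and only if $p_j\to\frac12$.
\QED

\subsection{Proof of Theorem~\ref{thm:local}(a)}

\paragraph{Step 1: The twin gap.}
Apply Lemma~\ref{lem:swap} to $\nu\in\calN(\mu)$ and a uniform permutation of $[d]$, and let $d\to\infty$. This gives $R_n(\mu)\ge T_n(\nu)/2$.

\paragraph{Step 2: The entropy term.}
Fix $\eps>R_n(\mu)$ and $\delta\ge192\eps$. Let $G$ be a finite $\delta$-separated set within distance $2\delta$ of an index $o$. For $j\in G$, put
\[
f_j=\dot X_j-\dot X_o-\E_\mu(\dot X_j-\dot X_o),\qquad
d\nu_j=(1+\gamma f_j)\,d\mu,\qquad\gamma=64\eps/\delta\le\tfrac13 .
\]
All $\dot X_j$ have means in $[0,\frac12]$. Hence $|f_j|\le\frac32$, so that $\nu_j\in\calN(\mu)$, and also
\[
\Var_\mu(\dot X_j-\dot X_k)=\rho(j,k)-(\E_\mu\dot X_j-\E_\mu\dot X_k)^2\ge\rho(j,k)/2 .
\]
For distinct $j,k\in G$, it follows that
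\[
2\nrm{p(\nu_j)-p(\nu_k)}\ge\int(\dot X_j-\dot X_k)\,d(\nu_j-\nu_k)=\gamma\Var_\mu(\dot X_j-\dot X_k)>32\eps .
\]
By Markov's inequality, rounding an estimator of risk at most $\eps$ to the nearest $p(\nu_j)$ recovers $j$ with error probability at most $\frac18$. Moreover, $\DKL(\nu_j\Vert\mu)\le\gamma^2\E_\mu f_j^2\le2^{13}\eps^2/\delta$. Lemma~\ref{lem:fano} gives $\log|G|\le2^{15}n\eps^2/\delta$.

The balls of radius $2\delta$ around a maximal $2\delta$-separated set cover all indices. Therefore $H(\delta)\le H(2\delta)+2^{15}n\eps^2/\delta$. Since $H$ vanishes on $[1,\infty)$, iterating yields $H(\delta)\le2^{16}n\eps^2/\delta$ for all $\delta\ge192\eps$. Thus $S_n(\mu)\le256\eps$.

\paragraph{Step 3: The EME on the neighborhood.}
Let $\nu\le2\mu$. Define $A_n(\nu)=\E\nrm{\sum_{i\le n}\epsilon_i(X^{(i)}-p(\mu))}$, with rows drawn from $\nu$ and independent fair signs $\epsilon_i$. The symmetrization inequalities give $n\Delta_n(\nu)\le2A_n(\nu)$ and $A_n(\mu)\le2n\Delta_n(\mu)$. Now $\mu$ is an equal mixture of $\nu$ and $2\mu-\nu$, so with probability at least $\frac12$, at least $n$ of $2n$ draws from $\mu$ come from $\nu$. Discarding the other draws by Jensen's inequality, we get $A_n(\nu)\le2A_{2n}(\mu)\le4A_n(\mu)$. Hence $\Delta_n(\nu)\le16\Delta_n(\mu)$, and permutations do not affect $\Delta_n$.
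\QED

\subsection{Proof of Theorem~\ref{thm:local}(b)}

Every coordinate is close, under $\nu$, to one of a small number of centers, although its column may be far from the center's column. We show that the merging steps drive this empirical distance down to $O(\eps^{1-1/B})$, while each step changes the mean by at most a twin gap. The centers are used only in the analysis.

The order of the coordinates matters only in that $\pi_b$ depends on block $b$ alone and picks one representative per twin class. We may therefore assume that $\nu\le2\mu$. Write $p=p(\nu)$ and $m=(B-1)n$.

\paragraph{Step 1: Centers.}
Choose $I\ge0$ with $2\eps\le2^{-I}<4\eps$. For $0\le i\le I$, let $G_i\ni0$ be a maximal $2^{-i}$-separated set for $\rho$, so that $G_0=\{0\}$. Since $2^{-i}>S_n(\mu)$, we have $\log|G_i|\le2^in\eps^2$. Let
\[
\calC=\{\dot X_k,\,1-\dot X_k:\ k\in G_I\}.
\]
As $n\eps\ge1$, we have $\log(2|\calC|)\le2n\eps$. For each $j$, fix a center $c_j\in\calC$ with $\nu(X_j\ne c_j)\le8\eps$.

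Let $D_b$ be the largest deviation, over $\calC$, of the empirical mean outside block $b$ from the $\nu$-mean. We bound it by chaining. Link each point of $G_i$ to a point of $G_{i-1}$ within distance $2^{1-i}$, and link $0$ to itself. Level $i$ has at most $|G_i|$ increments, each with second moment at most $2^{2-i}$ under $\nu$, and it contributes nothing if $|G_i|=1$. By Lemma~\ref{lem:max} and $\sqrt B\ge\log B$,
\begin{equation}\label{eq:chain}
\E D_b\le C\sum_{i=1}^I\Big(\sqrt{\frac{2^{-i}\log|G_i|}m}+\frac{\log|G_i|}m\Big)\le\frac{CI\eps}{\sqrt B}\le C\eps\log_B\frac1\eps .
\end{equation}

\paragraph{Step 2: One merging step.}
Let $d_b(j)$ be the fraction of rows of block $b$ on which $X_j\ne c_j$. Let $u_b(j)$ be the same fraction among the rows outside block $b$. Define
\[
h(x)=x\log\frac{2e}x,\qquad\phi(x)=x\max\Big\{0,\log\frac x{8e\eps}\Big\},
\]
with $h(0)=\phi(0)=0$. On $[0,1]$, the function $h$ is increasing and concave, and $\phi$ is non-decreasing and convex. We claim that there are random variables $Z_b\ge0$ with $\E Z_b\le1$ such that
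\begin{equation}\label{eq:step}
(B-1)\,\phi\big(u_b(\pi_b(j))\big)\le h\big(d_b(j)\big)+\eps(2+Z_b)\qquad\text{for all }j\in\N .
\end{equation}

Condition on block $b$. For $z\in\{0,1\}^n$, let $k(z)$ be the Hamming distance from $z$ to the nearest column that a member of $\calC$ has on this block. Set $\ell(z)=2n\eps+nh(k(z)/n)$. Then
\[
\sum_ze^{-\ell(z)}\le e^{-2n\eps}|\calC|\sum_{k=0}^n\binom nk\Big(\frac k{2en}\Big)^k\le2|\calC|e^{-2n\eps}\le1 .
\]
Each column $z$ occurring in the block has one representative $j(z)$, which is fixed under the conditioning. The other $m$ rows are independent of the block. So the Chernoff bound gives $\P(u_b(j(z))\ge x)\le(8e\eps/x)^{mx}$, that is, $\P\big(m\phi(u_b(j(z)))\ge t\big)\le e^{-t}$ for $t>0$. Let
\[
Z_b=\max\Big\{0,\ \max_z\big[m\phi\big(u_b(j(z))\big)-\ell(z)\big]\Big\}.
\]
A union bound yields $\P(Z_b>t)\le e^{-t}$, so $\E Z_b\le1$. If $j$ has column $z$, then $\pi_b(j)=j(z)$ and $k(z)\le nd_b(j)$. Dividing by $n$ and using $1/n\le\eps$ proves \eqref{eq:step}.

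\paragraph{Step 3: Iteration.}
Since \eqref{eq:step} holds for all $j$ and $b$ simultaneously, the walk may revisit blocks. Fix the sample and a starting coordinate, and put
\[
y_t=\E_{\mathrm{walk}}\,u_{b_t}(j_t),\qquad\bar Z=\frac1B\sum_bZ_b .
\]
Each $b_t$ is uniform on $[B]$. Given the past, $b_{t+1}$ is uniform on the blocks other than $b_t$, so $\E_{\mathrm{walk}}\,d_{b_{t+1}}(j_t)=y_t$. Jensen's inequality, applied to both sides of \eqref{eq:step}, gives
\begin{equation}\label{eq:rec}
(B-1)\,\phi(y_{t+1})\le h(y_t)+\eps(2+\bar Z).
\end{equation}
Write $\Lambda=\log(1/\eps)$ and $\beta=\Lambda/B$, and let
\[
w=e^4\eps^{1-1/B}=e^{4+\beta}\eps=e^{4-(B-1)\beta},\qquad y^*=\max\{ew,\ \eps(2+\bar Z)\}.
\]
We claim that $y_r\le y^*$.

Put $x_t=\log(y_t/w)$. Suppose that $y_{t+1}>y^*$, and let $v=\max\{y_t,y^*\}\le1$. The right side of \eqref{eq:rec} is at most $v\log(2e^2/v)\le(B-1)\beta v$, because $v\ge w$. The left side is at least $(B-1)y_{t+1}(\beta+x_{t+1})$, because $8e\le e^4$. Hence
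\[
y_{t+1}(1+x_{t+1}/\beta)\le v .
\]
In particular $v>y^*$, so $v=y_t$. By backward induction, $y_r>y^*$ would imply
\[
\Lambda\ge x_1>\dots>x_r>1,\qquad x_t-x_{t+1}\ge\log(1+x_{t+1}/\beta).
\]
The terms in $[\beta\sqrt B,\Lambda]$ are then spaced at least $\frac12\log B$ apart. Those in $[\beta,\beta\sqrt B)$ are spaced at least $\log2$ apart, and those in $(1,\beta)$ at least $1/(2\beta)$ apart. Counting them gives
\[
r\le3+\frac{2\Lambda}{\log B}+\frac{2\Lambda}{\sqrt B}+2\beta^2<r(\eps,B),
\]
a contradiction. This proves the claim.

\paragraph{Conclusion.}
Let $\Gamma_b$ be the supremum of $|p_j-p_k|$ over twins on block $b$, so that $\E\Gamma_b=T_n(\nu)$. Along every walk,
\[
\big|\hat p^{-b_r}_{j_r}-p_j\big|\le u_{b_r}(j_r)+D_{b_r}+8\eps+\sum_{t=1}^r\Gamma_{b_t}.
\]
The bound $y^*$ does not depend on the starting coordinate. Averaging over the walk therefore gives
\[
\nrm{\tilde p-p}\le y^*+8\eps+\frac1B\sum_b(D_b+r\Gamma_b).
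\]
Take expectations, using $\E y^*\le e^5\eps^{1-1/B}+3\eps$ and \eqref{eq:chain}.
\QED

\subsection{Proof of Theorem~\ref{thm:law}}

The upper bound is trivial if $\eps>1/512$. Otherwise, let $\eps'=256\eps$ and $r=r(\eps',B)$. If $R_n(\mu)\le\eps$, then $S_n(\mu)\le\eps'$ and $T_n(\mu)\le2\eps$ by Theorem~\ref{thm:local}(a). Part (b) bounds the risk by $2\eps r+C\psi(\eps',B)$. This is at most $C\psi(\eps,B)$, since $B^{-2}\log^2(1/\eps)\le\eps^{-1/B}$.

The lower bound rests on two constructions, one for each term.

\begin{proposition}[Hiding a column]\label{prp:column}
Let $B\ge1$ be an integer and $0<q<1$, and suppose that $w:=e^{-5}q^{1-1/B}\ge2q$. Then $\Psi_n(8q,B)\ge w/12$ for all sufficiently large $n$.
\end{proposition}

\begin{proposition}[Hiding a path]\label{prp:path}
Let $B\ge1$ be an integer and $0<q\le\frac14$. Put $K=400B\log(1/q)$ and $r=1+\lfloor\log_K(1/(4q))\rfloor$. Then $\Psi_n(13q,B)\ge qr/4$ for all sufficiently large $n$.
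\end{proposition}

Take $q=\eps/13$ and $L=\log(1/q)>3$, and let $r$ now be as in Proposition~\ref{prp:path}. For large $n$ we have $\Psi_n(\eps,B)\ge cq^{1-1/B}$. This follows from Proposition~\ref{prp:column} if $w\ge2q$, and from Proposition~\ref{prp:path} and $r\ge1$ otherwise.

It remains to obtain the term $qL/\log B$. If $B<\sqrt L$, then $q^{-1/B}\ge e^{\sqrt L}\ge L$, so the first term already dominates it. If $B\ge\sqrt L$, then $\log K\le\log400+3\log B\le12\log B$, while $\log(1/(4q))\ge L/2$. So $r\ge L/(24\log B)$, and Proposition~\ref{prp:path} applies.
\QED

\medskip
In both propositions we construct distributions $\lambda$ on a finite cube and pass to $\{0,1\}^\N$ by the map $\lambda\mapsto\lambda^\sharp$ of Lemma~\ref{lem:label}. This map only repeats coordinates, so a lower bound for estimating $p(\lambda)$ is also one for $p(\lambda^\sharp)$. We write $L=\log(1/q)$ and $N=Bn$. The parameters $\kappa$ and $J$ depend only on $q$ and $B$. We specify $\kappa$ in each proof, and then choose $J$ with
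\begin{equation}\label{eq:J}
(1-e^{-B\kappa})^J\le\tfrac18 .
\end{equation}
All $o(1)$ terms refer to $n\to\infty$ and are uniform over $\frac12\lambda\le\nu\le2\lambda$.

\subsection{Proof of Proposition~\ref{prp:column}}

We use enough decoys to hide a column of mean $w$ on $N$ rows, but too few to give it a twin on $n$ rows. Note that $0<B\log(w/q)=L-5B\le L-5$.

\paragraph{Step 1: The distribution.}
There are $J$ \emph{special} coordinates and $M=\lceil e^{nw(L-4)}\rceil$ \emph{decoys}. For each special $g$, with probability $\kappa/n$ the row is the indicator of $g$; we call this a \emph{signature} of $g$. With the remaining probability the row is \emph{ordinary}. Its entries are then independent, $\Bernu(w)$ at the special coordinates and $\Bernu(q)$ at the decoys. Call this law $\lambda$, and choose $\kappa$ so that $4L^2w^{-2}e^{-\kappa/2}\le q$.

\paragraph{Step 2: The oracle's risk.}
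Fix $\frac12\lambda\le\nu\le2\lambda$. The $\nu$-means of the decoys lie in $[0,2q]$. Two special coordinates differ on a row with probability bounded away from zero, so they are twins with probability $o(1)$. It remains to consider twins formed by a special coordinate and a decoy.

The variables $U_g=(X_g-w)\mathbf 1\{\text{the row is ordinary}\}$ are centered and orthogonal under $\lambda$. By Lemma~\ref{lem:bessel}, at most $4L^2/w^2$ special coordinates have $|\E_\nu U_g|>w/(2L)$. Each of them has a signature in the sample, and hence no twin, except with probability at most $e^{-\kappa/2}$. These exceptions have total probability at most $q$.

Any other special $g$ has $\E_\nu X_g\ge w(1-\frac1{2L})-o(1)$. So its column contains at least $nw(1-1/L)$ ones with probability $1-o(1)$. Every decoy $j$ satisfies $\nu(X_j=1\mid X_g=1)\le4q$. Given such a column, the probability that some decoy is its twin is at most
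\[
M(4q)^{nw(1-1/L)}\le2\exp\big(nw\,[(L-4)-(L-1-\log4)]\big)=o(1).
\]
Thus $T_n(\nu)\le3q+o(1)$. Apply Lemma~\ref{lem:label} with one part for all the decoys and one part for each special coordinate. It gives $R_n(\lambda^\sharp)\le7q+o(1)\le8q$, however the $J+M$ coordinates are ordered.

\paragraph{Step 3: The learner's risk.}
Order the coordinates uniformly at random. The numbers of signatures among $N$ rows converge to independent Poisson variables of mean $B\kappa$. By \eqref{eq:J}, with probability at least $\frac34$ some special coordinate has no signature. Let $g$ be the first such coordinate. Reveal to the learner the type of each row and the positions of the other special coordinates, and supply additional ordinary rows until there are $N$ of them.

The position $k$ of $g$ is now uniform among $M+1$ positions, and only the ordinary rows are informative about it. Let $W_k$ be the likelihood ratio of column $k$ on these rows, for $\Bernu(w)$ against $\Bernu(q)$. By the law of large numbers, $n^{-1}\log W_k$ converges in probability to
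\[
B\,\DKL\big(\Bernu(w)\Vert\Bernu(q)\big)\le Bw\log(w/q)\le w(L-5).
\]
Hence $\P(W_k>M/4)=o(1)$. Let $\P_0$ be the law under which all $M+1$ columns are decoys. Any guess $\hat k$ satisfies
\[
\P(\hat k=k)\le o(1)+\frac1{M+1}\sum_i\frac M4\,\P_0(\hat k=i)\le\frac14+o(1).
\]
The means of $g$ and of a decoy differ by at least $w/2-o(1)$. So an estimate with error below $w/6$ identifies $k$ as its largest entry among these positions. The average risk is therefore at least $\frac34\cdot\frac23\cdot\frac w6=\frac w{12}$.
\QED

\subsection{Proof of Proposition~\ref{prp:path}}

Here the mean of a coordinate is governed by a sum of $r$ signs. We arrange that twins on $n$ rows differ in at most one sign, while for some coordinate, $N$ rows carry no information about any of its signs.

\paragraph{Step 1: The distribution.}
Let $\alpha_1,\dots,\alpha_r$ be probabilities summing to $1$, with $\alpha_{s+1}=K\alpha_s$. Then $\alpha_1\ge\frac12K^{1-r}\ge2q$. Choose $\kappa$ so that $q^{-2}e^{-\kappa q}\le q$.

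Take a forest of depth $r$ with $J$ roots, in which each node at depth $s-1$ has $M_s=\lceil\exp(2NL\alpha_s)\rceil$ children. Every non-root node $v$ carries a sign $\eta_v\in\{\pm1\}$; these signs are the parameters of the distribution. The coordinates are the leaves.

To generate a row, draw a \emph{level} $s$ with probability $\alpha_s$. Then draw, independently,
\begin{itemize}
\item for each root $g$, a sign $\zeta_g$ of mean $q/\alpha_s\le\frac12$, and a \emph{flag} that is on with probability $\kappa/n$;
\item for each node $u$ at depth $s-1$, a fair sign $\chi_u$;
\item for each node $v$ at depth $s$, a \emph{mask} that is on with probability $q$.
\end{itemize}
Consider a leaf $j$ with root $g$. Let $v$ be the node at depth $s$ on the path to $j$, and let $u$ be the parent of $v$. Set
\[
2X_j-1=\begin{cases}\chi_u,&\text{if the mask of $v$ is on and the flag of $g$ is off},\\ \eta_v\zeta_g,&\text{otherwise.}\end{cases}
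\]
Call this law $\lambda$. If the path to $j$ is $g,v_1,\dots,v_r$, then, with $q'=q(1-\kappa/n)$,
\begin{equation}\label{eq:mean}
p_j=\frac12+\frac{(1-q')\,q}2\sum_{s=1}^r\eta_{v_s}.
\end{equation}

\paragraph{Step 2: Twins differ in at most one sign.}
Fix the signs and $\frac12\lambda\le\nu\le2\lambda$. We extend $\nu$ to the variables that generate a row, using the same density.

Consider a level $s$, distinct nodes $u,u'$ at depth $s-1$ with roots $g,g'$, and signs $\eta,\eta'$ with $(g,\eta)\ne(g',\eta')$. Say that a row \emph{separates} this tuple if it has level $s$ and
\[
\chi_u=\eta\zeta_g\ \ne\ \eta'\zeta_{g'}=\chi_{u'} .
\]
On such a row, all leaves reached through a child of $u$ with sign $\eta$ differ from all leaves reached through a child of $u'$ with sign $\eta'$. This holds whatever the masks and flags are.

Given the level, $\eta\zeta_g\ne\eta'\zeta_{g'}$ has $\lambda$-probability at least $\frac38$. So a row separates the tuple with $\nu$-probability at least $\frac12\cdot\frac38\cdot\frac14\alpha_s\ge\alpha_s/22$. The number $V$ of nodes at depth $s-1$ satisfies
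\[
\log V\le\log(2^rJ)+2NL\sum_{i<s}\alpha_i\le\log(2^rJ)+\frac{4NL\alpha_s}K=\log(2^rJ)+\frac{n\alpha_s}{100}.
\]
Thus $4V^2e^{-n\alpha_s/22}=o(1)$, and with probability $1-o(1)$ every tuple is separated by one of the $n$ rows.

On this event, twins have the same root, by the case $s=1$. Their signs can differ only at a depth $s$ where their nodes are distinct but have the same parent. There is at most one such depth.

\paragraph{Step 3: The oracle's risk.}
The variables $U_{g,s}=(\zeta_g-q/\alpha_s)\mathbf 1\{\text{the level is }s\}$ are centered and orthogonal under $\lambda$. Call $(g,s)$ \emph{exceptional} if $|\E_\nu U_{g,s}|>q$. By Lemma~\ref{lem:bessel}, at most $q^{-2}$ pairs are exceptional.

A row of level $s$ with the flag of $g$ on has $\nu$-probability at least $\kappa q/n$. Such a row forces twins with root $g$ to have the same sign at depth $s$. By the choice of $\kappa$, with probability at least $1-q$ the sample contains such a row for every exceptional pair.

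Turning off all masks changes each $\nu$-mean by at most $2q$. After that, two leaves with root $g$ whose signs differ only at a non-exceptional depth $s$ have means differing by
\[
\big|\E_\nu[\zeta_g\mathbf 1\{\text{the level is }s\}]\big|\le|\E_\nu U_{g,s}|+2q\le3q .
\]
So, outside an event of probability $q+o(1)$, all twins have means within $7q$. Hence $T_n(\nu)\le8q+o(1)$. Group the leaves by their root and their sequence of signs. There are at most $2^rJ$ parts, each of diameter at most $2q$. Lemma~\ref{lem:label} gives $R_n(\lambda^\sharp)\le12q+o(1)\le13q$, for every choice of signs.

\paragraph{Step 4: The learner's risk.}
Let the signs be independent and fair, and draw $N$ rows. Call a root \emph{quiet} if its flag is off in all rows. Call a node at depth $s\ge1$ \emph{hidden} if its root is quiet and its mask is on in all rows of level $s$. The set of hidden nodes is determined by the generating variables, which are independent of the signs. The sample does not depend on the signs of hidden nodes.

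By \eqref{eq:J}, a quiet root exists with probability at least $\frac78-o(1)$. With probability $1-o(1)$, each level $s$ occurs at most $\frac32N\alpha_s$ times. Condition on levels and flags with these two properties. In the tree of a quiet root, each node at depth $s$ is then hidden and has sign $+1$ with probability at least $\frac12\exp(-\frac32NL\alpha_s)$, independently of the other nodes. Since $M_s\ge\exp(2NL\alpha_s)$, a given node at depth $s-1$ has such a child with probability $1-o(1)$. Descending from the root, we find with overall probability at least $\frac23$ a leaf whose nodes $v_1,\dots,v_r$ are all hidden and positive.

Now flip the signs of all hidden nodes. Given the generating variables, this preserves the law of the signs, and it leaves the sample unchanged. By \eqref{eq:mean}, it changes the mean of the leaf just found by $(1-q')qr\ge\frac34qr$. The losses of any estimator before and after the flip add up to at least this much. So its average risk is at least $\frac12\cdot\frac23\cdot\frac34qr=qr/4$.
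\QED

\subsection{Auxiliary lemmas}

\begin{lemma}[Swapping twins]\label{lem:swap}
Let $A\subset\N$ be finite. Let $\sigma$ be a random permutation such that $\theta\circ\sigma$ has the same law as $\sigma$ for every transposition $\theta$ within $A$. Then every estimator satisfies $\E_\sigma\tilde\Delta_n(\sigma\mu)\ge T_n(\mu;A)/2$.
\end{lemma}
\begin{proof}
Draw a sample from $\mu$, independently of $\sigma$, and condition on it. Let $j,k\in A$ be twins maximizing $|p_j-p_k|$, and let $\theta$ swap them. Applying $\sigma$ or $\theta\circ\sigma$ to the sample produces the same matrix, while the two target vectors are at distance $|p_j-p_k|$. So the two losses sum to at least $|p_j-p_k|$, and they have the same conditional expectation.
\end{proof}

\begin{lemma}[Labels from multiplicities]\label{lem:label}
For a distribution $\lambda$ on $\{0,1\}^d$, let $\lambda^\sharp$ be the law on $\{0,1\}^\N$ obtained by listing coordinate $k$ exactly $2^k$ times for $k<d$, followed by infinitely many copies of coordinate $d$. Suppose that $[d]$ is split into $Q$ parts, with $\lambda(X_j\ne X_k)\le\delta$ whenever $j,k$ share a part. Then
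\[
R_n(\lambda^\sharp)\le\sup_{\lambda/2\le\nu\le2\lambda}T_n(\nu)+2\delta+\sqrt{\frac{\log(2Q)}{2n}} .
\]
\end{lemma}
\begin{proof}
Every member of $\calN(\lambda^\sharp)$ has the form $\sigma\nu^\sharp$ with $\frac12\lambda\le\nu\le2\lambda$. In a sample from it, the binary expansion of the size of a finite twin class tells which original coordinates it contains. The remaining original coordinates make up the unique infinite class. So the oracle recovers the underlying sample from $\nu$.

Fix one representative in each part. For each observed column, the oracle takes the least original coordinate $k$ in its twin class, and outputs the empirical mean of the representative of the part of $k$. The three terms of the bound account for passing to $k$, passing to the representative, and estimating $Q$ means by Lemma~\ref{lem:max}.
\end{proof}

\begin{lemma}[Few means can be shifted]\label{lem:bessel}
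Let $U_1,U_2,\dots$ be centered and orthogonal in $L^2(\lambda)$, with $\E_\lambda U_i^2\le1$. If $\nu\le2\lambda$, then $\sum_i(\E_\nu U_i)^2\le1$.
\end{lemma}
\begin{proof}
Apply Bessel's inequality to $d\nu/d\lambda-1$, which is bounded by $1$ in absolute value.
\end{proof}

\begin{lemma}[Fano]\label{lem:fano}
Suppose that $\DKL(\nu_j\Vert\mu)\le D$ for $j\in[M]$, and that some test recovers $j$ from $n$ draws of $\nu_j$ with error probability at most $\frac18$, for every $j$. Then $\log M\le4nD$.
\end{lemma}
\begin{proof}
For uniform $j$, the mutual information between $j$ and the sample is at most $nD$. The binary entropy of $\frac18$ is below $0.38$. So for $M\ge2$, Fano's inequality bounds this information from below by $\frac78\log M-0.38\ge\frac14\log M$.
\end{proof}

\begin{lemma}[Maximal inequalities; \citealp{BLM}, Chapter~2]\label{lem:max}
Let $f_1,\dots,f_M$ be functions of one draw, and let $D$ be the largest absolute deviation of their empirical means over $m$ independent draws from their expectations. If the $f_i$ take values in $[0,1]$, then $\E D\le\sqrt{\log(2M)/(2m)}$. If $|f_i|\le1$ and $\E f_i^2\le v$, then
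\[
\E D\le C\Big(\sqrt{\frac{v\log(2M)}m}+\frac{\log(2M)}m\Big).
\]
\end{lemma}

\begin{thebibliography}{99}

\bibitem[Birg\'e(1983)]{Birge}
L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 65, 1983.

\bibitem[Blanchard et~al.(2024)]{BCK}
M.~Blanchard, D.~Cohen, and A.~Kontorovich. Correlated binomial process. In \emph{COLT}, 2024. arXiv:2402.07058.

\bibitem[Blanchard and Vor\'a\v{c}ek(2024)]{BV}
M.~Blanchard and V.~Vor\'a\v{c}ek. Tight bounds for local Glivenko-Cantelli. In \emph{ALT}, 2024. arXiv:2308.01896.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Buescher and Kumar(1996)]{BK}
K.~L. Buescher and P.~R. Kumar. Learning by canonical smooth estimation, Part I: Simultaneous estimation. \emph{IEEE Transactions on Automatic Control}, 41(4), 1996.

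\bibitem[Cohen and Kontorovich(2023)]{CK}
D.~Cohen and A.~Kontorovich. Local Glivenko-Cantelli. In \emph{COLT}, 2023. arXiv:2209.04054.

\bibitem[Cohen et~al.(2024)]{CKW}
D.~Cohen, A.~Kontorovich, and R.~Weiss. The empirical mean is minimax optimal for local Glivenko-Cantelli. arXiv:2410.02835, 2024.

\bibitem[Devale et~al.(2026)]{DDH}
T.~Devale, P.~Devulapalli, and S.~Hanneke. Uniform convergence beyond Glivenko-Cantelli. In \emph{ALT}, 2026. arXiv:2510.21506.

\bibitem[Holzman et~al.(2026)]{HMS}
R.~Holzman, S.~Moran, and A.~Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.

\bibitem[Hopkins et~al.(2025)]{HKLM}
M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan. Do PAC-learners learn the marginal distribution? In \emph{ALT}, 2025. arXiv:2302.06285.

\bibitem[Lugosi and Nobel(1999)]{LN}
G.~Lugosi and A.~B. Nobel. Adaptive model selection using empirical complexities. \emph{Annals of Statistics}, 27(6), 1999.

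\bibitem[Orlitsky and Suresh(2015)]{OS}
A.~Orlitsky and A.~T. Suresh. Competitive distribution estimation: Why is Good-Turing good. In \emph{NIPS}, 2015.

\bibitem[Talagrand(1987)]{Tal}
M.~Talagrand. The Glivenko-Cantelli problem. \emph{Annals of Probability}, 15(3), 1987.

\bibitem[Valiant and Valiant(2016)]{VV}
G.~Valiant and P.~Valiant. Instance optimal learning of discrete distributions. In \emph{STOC}, 2016.

\bibitem[Vapnik and Chervonenkis(1971)]{VC}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16(2), 1971.

\bibitem[Yang and Barron(1999)]{YB}
Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27(5), 1999.

\end{thebibliography}

\end{document}
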